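\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Exact conditions for path stability and global optimality of hydropower operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a hydroelectric plant depends on both its release and its head, which makes release scheduling a nonconvex problem. Baayen, Rauw and Piovesan proposed to solve it by continuation from a linear model, and stated that a broad class of such problems is \emph{path stable}. This paper shows that their statement fails, and replaces it by necessary and sufficient conditions. For cascades of prismatic reservoirs, the condition compares two angles, one given by the prices and one by the plants. For cascades of general shape with a common efficiency, surface area must be concave and nondecreasing in volume. For parallel reservoirs with spillways, where arbitrary prices, generation limits and load tracking are allowed, area times head must be concave in volume. Under each condition, continuation leads to a \emph{global} optimum. The original two-reservoir example is revisited and shown to have this property.
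\end{abstract}

\section{Introduction}

The scheduling of hydropower reservoirs is governed by the relation
\begin{equation}\label{eq:core}
P=g\rho\,\eta\,Q\,\Delta H
\end{equation}
between generation $P$, efficiency $\eta$, turbine flow $Q$ and head $\Delta H$, where $g\rho$ is the specific weight of water. Baayen, Rauw and Piovesan \cite{BRP} deform a fixed-head model into (\ref{eq:core}) and follow the solution of a barrier problem along the way. Three questions arise: (I) whether the solution path is free of singularities, (II) whether it ends at a global optimum, and (III) which properties of the reservoirs decide these matters.

Concerning (I), \emph{path stability}, the main theorem of \cite{BRP} gives a positive answer under four structural assumptions. We show in Proposition~\ref{prop:counter} that these assumptions do not suffice.

Concerning (II), \emph{global optimality}, only a local optimum is claimed in \cite{BRP}. Later work \cite{BPV,BM} takes a form of path stability as a hypothesis for global optimality, and applies it to the shallow water equations. Baayen and Postek \cite{BP} use invexity to treat control problems without state bounds, including a bilinear turbine model. They obtain global optimality of interior KKT points and a restricted guarantee on the boundary. Hydropower schedules, however, usually have active flow or storage bounds.

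Concerning (III), \emph{problem structure}, Feltenmark and Lindberg \cite{FL} relate local optima of a bilinear model to extreme points. Zhao et al.\ \cite{ZZY} identify the complementarity of storage and release as the obstacle to concavity over several periods, and pass to a concave approximation. Paredes and Martins \cite{PM} show that a semidefinite relaxation can be inexact for constant efficiencies.

In this paper, we answer the three questions together for two models.
\begin{itemize}
\item For a cascade, path stability under all convex costs and affine operating constraints is equivalent to concavity of the revenue in the volumes. We decide this concavity exactly for prismatic reservoirs with any positive prices and constant efficiencies, and for general shapes with a common efficiency and nonincreasing prices (Theorem~\ref{thm:cascade}). The threshold on prices is also the boundary between polynomial solvability and NP-hardness (Proposition~\ref{prop:hard}).
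\item For parallel reservoirs with spillways, we allow any convex objective and any affine constraints in the generation, as well as variable efficiency and head losses. One condition on the reservoir shape gives path stability, and it is necessary when the efficiency is constant (Theorem~\ref{thm:spill}).
\end{itemize}
In all positive cases the path exists, is unique, and leads to a global optimum, whichever bounds are active.

Two ideas are borrowed. Stored energy was used as a convexifying coordinate for capacitors and batteries by Murgovski et al.\ \cite{MJS}. The addition of phases under Kronecker products is found in Wang et al.\ \cite{WCKQ}.

\section{Parametric programming and global continuation}

Consider, for $\theta\in[0,1]$, the problem
\begin{equation}\tag{$\mathcal P^\theta$}
\min_x f(x)\quad\text{subject to}\quad c(x,\theta)=0,\quad s_i(x)\ge0\ \text{ for all } i,
\end{equation}
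where $f$ and $c$ are $C^2$ and the finitely many $s_i$ are affine. A feasible point is \emph{strictly feasible} if all $s_i$ are positive. For $\mu>0$, the barrier problem minimizes $f+\mu B$ over such points, where $B=-\sum_i\ln s_i$. Put
\[
\mathcal L_\mu=f+\mu B+\lambda^Tc,\qquad F_\mu=(\nabla_x\mathcal L_\mu,\,c).
\]
A strictly feasible $x$ is \emph{stationary} if $F_\mu(x,\lambda,\theta)=0$ for some $\lambda$.

\begin{definition}[after \cite{BRP}]
A stationary point is \emph{critical} if $\partial F_\mu/\partial(x,\lambda)$ is singular there. The problem is \emph{path stable} if no $\theta\in[0,1]$ and $\mu>0$ give a critical point. It is \emph{zero-convex} if $f$ is convex and $c(\cdot,0)$ is affine.
\end{definition}

The definition in \cite{BRP} can also be read as concerning minimizers only. Our positive results imply that weaker property, and the failures in Propositions~\ref{prop:counter} and~\ref{prop:criterion} occur at global minimizers.

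\begin{definition}
A zero-convex, path stable problem is \emph{globally path stable} if:
\begin{enumerate}
\item each barrier problem has exactly one stationary point $x(\theta,\mu)$, which is its global minimizer and is $C^1$ in $(\theta,\mu)$;
\item as $\mu\to0$, the point $x(\theta,\mu)$ approaches the set of global minimizers of $(\mathcal P^\theta)$;
\item every local minimizer of $(\mathcal P^\theta)$ is global.
\end{enumerate}
\end{definition}

Two standard facts let us work in coordinates of our choice. Suppose that $\nabla_xc$ has full row rank. For fixed $\theta$, a \emph{chart} is a $C^2$ diffeomorphism $y\mapsto x(y)$ from an open subset $Y$ of an affine space onto the strictly feasible set. We write $G(y)=(f+\mu B)(x(y))$.

\begin{lemma}\label{lem:chart}
The point $x(y)$ is stationary if and only if $\nabla G(y)=0$. It is then critical if and only if $\nabla^2G(y)$ is singular.
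\end{lemma}

\begin{proof}
The columns of $Z=\partial x/\partial y$ form a basis of $\ker\nabla_xc$, which gives the first claim. Since $G(y)=\mathcal L_\mu(x(y),\lambda,\theta)$, at a stationary point we have $\nabla^2G=Z^T\nabla^2_{xx}\mathcal L_\mu Z$. A kernel vector of the Jacobian has the form $(Zv,\nu)$ with $\nabla^2_{xx}\mathcal L_\mu Zv=-(\nabla_xc)^T\nu$. Such a $\nu$ exists exactly when $\nabla^2G\,v=0$, and $v=0$ forces $\nu=0$.
\end{proof}

\begin{lemma}\label{lem:global}
Let the problem be zero-convex. Suppose that for every $\theta$ there is a chart on a nonempty bounded convex set $Y$ that extends to a homeomorphism from $\overline Y$ onto the feasible set. If in this chart $f$ is convex and $B$ has a positive definite Hessian, then the problem is globally path stable.
\end{lemma}

\begin{proof}
The function $G$ has a positive definite Hessian and tends to $+\infty$ at the boundary of $Y$. Its minimizer $y_\mu$ therefore exists and is its only stationary point. Lemma~\ref{lem:chart} gives path stability, and the implicit function theorem applied to $F_\mu$ gives the $C^1$ dependence. The barrier is bounded below, and $f(y_\mu)+\mu\inf B\le f(y)+\mu B(y)$ for all $y\in Y$. Hence every accumulation point of $y_\mu$ as $\mu\to0$ minimizes $f$ on the compact set $\overline Y$. The last property follows from the convexity of $f$ on $\overline Y$.
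\end{proof}

\section{Hydroelectric generation}

We use the implicit time discretization of \cite{BRP}, with the time step as the unit of time. Reservoir $r\in\{1,\dots,m\}$ has volume $V_{r,j}$ at the end of step $j\in\{1,\dots,T\}$. The initial volume $V_{r,0}\in[V_r^-,V_r^+]$ and the natural inflows $I_{r,j}\ge0$ are given. The level is $H_{r,j}=\Gamma_r(V_{r,j})$, where $\Gamma_r$ is $C^3$ and $\Gamma_r'>0$ on $[V_r^-,V_r^+]$. The surface area and the net outflow are
\[
A_r(V)=1/\Gamma_r'(V),\qquad n_{r,j}=I_{r,j}+V_{r,j-1}-V_{r,j}.
\]
A reservoir is \emph{prismatic} if its area is constant. We substitute the levels and heads into the equations. By Lemma~\ref{lem:chart}, auxiliary variables without barrier terms have no effect on criticality.

\paragraph{Cascades.}
Each reservoir discharges through its turbine into one other reservoir, or into a tailwater of fixed level $H_r^t$. There are no cycles. Let $(NQ)_r$ be $Q_r$ minus the turbine flows entering $r$. In a suitable ordering, $N$ is triangular with unit diagonal. Put $H_r^t=0$ if $r$ discharges into a reservoir. With vectors indexed by $r$, the mass balance and the heads are
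\begin{equation}\label{eq:mass}
NQ_j=n_j,\qquad \Delta H_j=N^TH_j-H^t.
\end{equation}
As in \cite{BRP}, generation is deformed according to
\begin{equation}\label{eq:gen}
P_{r,j}=\big[(1-\theta)\kappa_r^0h_r^0+\theta\kappa_r\Delta H_{r,j}\big]Q_{r,j}.
\end{equation}
Here $\kappa_r=g\rho\eta_r>0$ may be any $C^2$ function of the flow and the two levels, and $\kappa_r^0,h_r^0>0$ are nominal values.

\paragraph{Parallel reservoirs with spillways.}
Each reservoir has its own fixed tailwater, so that the plants interact through the objective and the additional constraints only. Omitting $r$, the head is $h(V)=\Gamma(V)-H^t>0$ and the spill is $S_j=n_j-Q_j\ge0$. In the notation of \cite{BRP}, this amounts to making the inflow a variable with an upper bound. The relevant shape function will be
\[
R(V)=A(V)\,h(V)=h(V)/h'(V).
\]
We describe a plant by the hydraulic input $Qh=\Psi(P,h^2)$ needed to generate $P$ at head $h$. The deformation is
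\begin{equation}\label{eq:spill}
Q_j\,h^\theta(V_j)=(1-\theta)P_j/\kappa^0+\theta\,\Psi\big(P_j,h^\theta(V_j)^2\big),
\qquad h^\theta=(1-\theta)h_0+\theta h,
\end{equation}
with $\kappa^0>0$ and a nominal head $h_0\in[h(V^-),h(V^+)]$. \emph{Constant efficiency} means $\Psi=P/\kappa^0$. In that case (\ref{eq:spill}) reduces to (\ref{eq:gen}).

\section{Analysis of path stability and global optimality}

\subsection{Structural assumptions do not suffice}

Theorem~1 of \cite{BRP} assumes that generation, flow and level variables each have a bound (BND), that additional constraints are affine (LIN), and that the constraint gradients are independent (IND). Its objectives (OBJ) include all separable convex quadratics in those variables.

\begin{proposition}\label{prop:counter}
There is a problem satisfying BND, OBJ, LIN and IND in which the unique global minimizer of a barrier problem is critical.
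\end{proposition}

\begin{proof}
Take one reservoir, one time step, $\Gamma(V)=V$, $V_0=2$, $g\rho\eta=1$, and zero inflow and tailwater level. Minimize $P^2-P$ with the bounds $P,Q,H\ge0$. The equality constraints determine the other variables successively from $Q$, so their gradients are independent. At $\theta=1$, put $Q=1+y$ with $|y|<1$. Then $H=1-y$, $P=1-y^2$, and
\[
G(y)=y^4-y^2-2\mu\ln(1-y^2).
\]
For $\mu=1/2$ we have $G(y)\ge y^4$ and $G(0)=G''(0)=0$. Now apply Lemma~\ref{lem:chart}.
\end{proof}

For $\mu<1/2$ this minimizer splits into two. The proof in \cite{BRP} uses an identity of the form $\rank(JM^{-1}J^T)=\rank J$. This holds for definite $M$, but not for every nonsingular $M$.

\subsection{Assumptions and two lemmas}

We work with the following assumptions instead.
\begin{itemize}
\item[REG] The gradients of the equality constraints are independent, and for every $\theta$ there is a strictly feasible point.
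\item[CAS] The model is (\ref{eq:mass})--(\ref{eq:gen}), with bounds $V_r^-\le V_{r,j}\le V_r^+$ and $0\le Q_{r,j}\le Q_r^+$. The objective is $-\sum_{r,j}p_jP_{r,j}+\varphi(V,Q)$, with prices $p_j>0$ and a convex $C^2$ cost $\varphi$. Additional equalities and inequalities are affine in $(V,Q)$.
\item[SPL] The model is (\ref{eq:spill}), with bounds $V^-\le V_j\le V^+$, $0\le P_j\le P^+$, $Q_j\le Q^+$ and $S_j\ge0$ at each plant. The objective is a convex $C^2$ function of all generations and volumes, nonincreasing in each volume. Additional equalities are affine in the generations. Additional inequalities $s_i(P,V)\ge0$ are affine and nondecreasing in each volume.
\item[TUR] At each plant, $\Gamma$ is concave and $h(V^+)\le3h(V^-)$. On $[0,P^+]\times[h(V^-)^2,h(V^+)^2]$, the function $\Psi$ is $C^2$, nonnegative, convex, and nonincreasing in its second argument.
\end{itemize}
Under SPL and TUR, the inequality $Q_j\ge0$ is automatic and has no barrier term.

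Both shape conditions come from one quadratic form. Fix a reservoir, a trajectory with its inflows, and a positive $C^2$ function $a$ on $[V^-,V^+]$. Write $a_j=a(V_j)$ and $a_j'=a'(V_j)$. For $w\in\mathbb R^T$, with $w_0=0$, define
\[
q_j=a_{j-1}(w_j-w_{j-1})^2+e_jw_j^2,\qquad e_j=a_j+a_j'n_j-a_{j-1}.
\]
Expanding the square gives
\begin{equation}\label{eq:identity}
a_j'n_jw_j^2+2w_j(a_jw_j-a_{j-1}w_{j-1})=q_j+a_jw_j^2-a_{j-1}w_{j-1}^2.
\end{equation}

\begin{lemma}\label{lem:shape}
If $a$ is concave and nondecreasing, then $q_j\ge0$ always. Otherwise, for every $\delta>0$ there are a horizon $T$, a trajectory in $(V^-,V^+)$, nonnegative inflows, and a vector $w$ with $w_T=0$, such that all $n_j>0$, $\sum_jn_j<\delta$, and
\[
\sum_j\omega_jq_j<0\qquad\text{for all weights }\omega_j\in[1,2].
\]
\end{lemma}

\begin{proof}
In the first case $a_{j-1}\le a_j+a_j'(V_{j-1}-V_j)$, so $e_j\ge a_j'I_j\ge0$.

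In the second case some interior $V^\circ$ has $a'(V^\circ)<0$ or $a''(V^\circ)>0$. If $a'(V^\circ)<0$, take $U=V^\circ$ and a small $I>0$. If $a''(V^\circ)>0$, take $I=0$ and $U$ slightly above $V^\circ$. Either way, $n=I+U-V^\circ$ lies in $(0,\delta/2)$ and
\[
e:=a(V^\circ)+a'(V^\circ)n-a(U)<0.
\]
Let $T=2k$, with $V_j=U$ for $j<k$ and $V_j=V^\circ$ for $j\ge k$. Let $I_k=I$, and let $I_j=\varepsilon>0$ for $j\ne k$. Then $e_k=e$, and $e_j=a_j'\varepsilon$ for $j\ne k$. With $w_j=1-|j-k|/k$,
\[
\sum_j\omega_jq_j\le e+\frac{4\max a}{k}+4k\varepsilon\max|a'|.
\]
Choose $k$ large, and then $\varepsilon$ small.
\end{proof}

For a real square matrix $X$ with positive diagonal, define the angle
\[
\angle X=\sup\{\,|\arg z^*Xz| : z\text{ complex},\ z^*Xz\ne0\,\}\in[0,\pi].
\]
The next lemma is a variant of \cite[Theorem 11.1]{WCKQ}. We include a proof that covers the boundary cases.

\begin{lemma}\label{lem:angle}
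Let $D$ and $K$ be real square matrices with positive diagonals. Then $v^T(D\otimes K)v\ge0$ for all real $v$ if and only if $\angle D+\angle K\le\pi/2$.
\end{lemma}

\begin{proof}
If the form is nonnegative, then $\operatorname{Re}[(z^*Dz)(u^*Ku)]\ge0$ for all complex $z,u$. Taking a coordinate vector for $z$ or $u$ shows that both angles are at most $\pi/2$. Conjugating a vector reverses the argument, so the two arguments can be chosen nonnegative and arbitrarily close to $\angle D$ and $\angle K$. Their sum lies in $[0,\pi]$ and has nonnegative cosine. Hence $\angle D+\angle K\le\pi/2$.

Conversely, let subscripts $s$ and $a$ denote symmetric and antisymmetric parts. We must show that $D_s\otimes K_s+D_a\otimes K_a\succeq0$. Both $D_s$ and $K_s$ are positive semidefinite. If one angle is zero, that matrix is symmetric and we are done. Otherwise let $t=\tan\angle D\in(0,\infty)$, so that $\tan\angle K\le1/t$. The Hermitian matrices $D_\pm=tD_s\pm iD_a$ and $K_\pm=t^{-1}K_s\pm iK_a$ are then positive semidefinite, and
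\[
2(D_s\otimes K_s+D_a\otimes K_a)=D_+\otimes K_-+D_-\otimes K_+\succeq0.\qedhere
\]
\end{proof}

\subsection{Cascades}

Fix a cascade, its bounds, and the horizon, prices, inflows and initial volumes. By (\ref{eq:mass}), the flows are affine in $V$. Let $\Omega$ be the set of $V$ at which the bounds hold strictly, and assume that it is nonempty. The revenue at $\theta=1$ is
\[
\Phi(V)=\sum_{r,j}p_j\kappa_rQ_{r,j}\Delta H_{r,j}.
\]
A problem with these data is \emph{admissible} if it satisfies CAS and REG.

The example of \cite{BRP} also has barrier terms for generation bounds that do not restrict the feasible set. To include these, write (\ref{eq:gen}) as $P_{r,j}=u_{r,j}Q_{r,j}$. We call the bounds $0\le P_{r,j}\le P_r^+$ \emph{redundant} if the reservoirs are prismatic, the efficiencies are constant, and $0<u_{r,j}<P_r^+/Q_r^+$ for all $\theta$ and all volumes within their bounds.

\begin{proposition}\label{prop:criterion}
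If $\Phi$ is concave on $\Omega$, then every admissible problem is globally path stable. Otherwise, some admissible problem with linear $\varphi$ has a barrier problem with a critical global minimizer. Both statements remain true if redundant generation bounds are included in the barrier.
\end{proposition}

\begin{proof}
Use $V$, restricted by the additional equalities, as the chart. The barrier is a sum of convex terms, and those of the volume bounds have a positive definite Hessian.

Redundant generation bounds preserve positive definiteness. Indeed, let dots denote derivatives along a line. Both $Q$ and $u$ are affine, and $P^+-P\ge(Q^+-Q)u$. Hence
\[
\big(-\ln(P^+-P)\big)^{\cdot\cdot}\ge\frac{2\dot Q\dot u}{P^+-P}\ge-\frac{\dot Q^2}{(Q^+-Q)^2}-\frac{\dot u^2}{u^2}.
\]
The negative terms are cancelled by the second derivatives of $-\ln(Q^+-Q)$ and $-\ln P=-\ln Q-\ln u$.

In the chart, $f$ equals $-\theta\Phi+\varphi$ plus an affine function. If $\Phi$ is concave, Lemma~\ref{lem:global} applies.

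Otherwise $v^T\nabla^2\Phi(V^*)v>0$ for some $V^*\in\Omega$ and some $v$. Confine $V$ to the line $V^*+tv$ by $mT-1$ independent affine equalities, and set $\theta=1$. The strictly feasible $t$ form a bounded open interval. On it, $\ddot\Phi$ is bounded and somewhere positive. The function $\ddot B$ is positive and tends to infinity at both ends; note that the terms $-\ln u$ and $-\ln(P^+-P)$, if present, are smooth up to the ends. Thus $\ddot\Phi/\ddot B$ attains a positive maximum $\mu$ at some $t^*$. The function $-\Phi+\mu B$ is convex on the interval, and its second derivative vanishes at $t^*$. Choose a linear $\varphi$ that makes $t^*$ stationary. Then $t^*$ is a global minimizer, and it is critical by Lemma~\ref{lem:chart}.
\end{proof}

\begin{theorem}\label{thm:cascade}
All admissible problems are path stable if and only if all are globally path stable, and this holds if and only if $\Phi$ is concave on $\Omega$. Moreover:
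\begin{enumerate}
\item[(i)] Let the reservoirs be prismatic and the efficiencies constant. Let $D$ be the $T\times T$ matrix whose nonzero entries are $D_{jj}=p_j$ and $D_{j,j-1}=-p_j$, and put
\[
K=\diag(A_r)^{-1}N\diag(\kappa_r)N^{-1}.
\]
Then these equivalent properties hold if and only if
\begin{equation}\label{eq:angle}
\angle D+\angle K\le\pi/2.
\end{equation}
For a constant price, (\ref{eq:angle}) reads $\angle K\le\pi/(T+1)$.
\item[(ii)] Let all plants have the same constant efficiency. Then these properties hold for all horizons, initial volumes, nonnegative inflows and nonincreasing positive prices if and only if every $A_r$ is concave and nondecreasing on $[V_r^-,V_r^+]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalences follow from Proposition~\ref{prop:criterion}. For constant efficiencies, (\ref{eq:mass}) gives
\begin{equation}\label{eq:revenue}
\Phi=\sum_jp_j\,H_j^TN\diag(\kappa_r)N^{-1}n_j+\text{an affine function of }V.
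\end{equation}

(i) Here $\Phi$ is quadratic. Along a direction $v$, with $v_0=0$,
\[
-\tfrac12\ddot\Phi=\sum_jp_j\,v_j^TK(v_j-v_{j-1})=v^T(D\otimes K)v,
\]
so Lemma~\ref{lem:angle} gives (\ref{eq:angle}). For $p_j=1$ and a unit vector $z$, we have $z^*Dz=1-\sum_{j\ge2}\bar z_jz_{j-1}$. The largest modulus of the sum is $\cos(\pi/(T+1))$, which is half the largest adjacency eigenvalue of a path on $T$ vertices. The substitution $z_j\mapsto e^{ij\psi}z_j$ gives the sum any phase. Therefore $\angle D=\arcsin\cos(\pi/(T+1))=\pi/2-\pi/(T+1)$.

(ii) Scale the common $\kappa_r$ to $1$. Up to affine terms, (\ref{eq:revenue}) is then a sum over reservoirs of the functions $\Phi_r=\sum_jp_j\Gamma(V_j)n_j$. Write a direction as $v_j=A(V_j)w_j$. Since $\Gamma''=-A'/A^2$, identity (\ref{eq:identity}) with $a=A$ yields
\[
-\ddot\Phi_r=\sum_jp_jq_j+\sum_j(p_j-p_{j+1})A(V_j)w_j^2,\qquad p_{T+1}:=0.
\]
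If $A$ is concave and nondecreasing, this is nonnegative by Lemma~\ref{lem:shape}. If some $A_r$ is not, take a constant price, and give reservoir $r$ the trajectory, inflows and vector $w$ of that lemma. Keep the other reservoirs at constant interior volumes with small positive inflows. Each turbine flow is the sum of the net outflows at and above its reservoir, so the point lies in $\Omega$ for small $\delta$. There $-\ddot\Phi_r=p_1\sum_jq_j<0$.
\end{proof}

The threshold on prices is not an artifact of the continuation method.

\begin{proposition}\label{prop:hard}
Fix $T$ and positive rational prices. Consider the admissible problems at $\theta=1$ with any number of prismatic reservoirs, a common constant efficiency, linear $\varphi$ and rational data. They are solvable in polynomial time if $\angle D\le\pi/2$, and NP-hard otherwise.
\end{proposition}

\begin{proof}
Here $\angle K=0$. In the first case we have a convex quadratic program with rational data, which is solvable in polynomial time \cite{KTK}.

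In the second case some rational $d$ has $d^TDd<0$, and we use the classical reduction to concave quadratic minimization, cf.\ \cite{Sahni}. Let $b_1,\dots,b_m$ be an instance of \textsc{Partition}. Take a chain of $m$ reservoirs with $A_r=\kappa_r=1$. By affine constraints, require $V_{r,j}=V_{r,0}+t_rd_j$ with $0\le t_r\le1$ and $\sum_rb_rt_r=\frac12\sum_rb_r$. Take all inflows equal to $1+2\max_j|d_j|$, and bounds wide enough to be inactive. The point with all $t_r=\frac12$ is strictly feasible. The quadratic part of $-\Phi$ is $(d^TDd)\sum_rt_r^2$. A suitable linear $\varphi$ therefore turns the objective into $|d^TDd|\sum_rt_r(1-t_r)$ plus a known constant. The minimum equals this constant exactly when a partition exists.
\end{proof}

\subsection{Parallel reservoirs with spillways}

Under SPL, neither the objective nor the feasible set need be convex in the volumes and flows. We use generation and stored energy as coordinates instead. Individual barrier terms can still be nonconvex in these coordinates, but their sum is convex.

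\begin{proposition}\label{prop:sufficient}
Assume SPL, TUR and REG. If $R$ is concave at every plant, then the problem is globally path stable.
\end{proposition}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:global}. At $\theta=0$ all constraints are affine, and the chart $(P,V)$ has the required properties.

Let $\theta>0$. Concavity of $\Gamma$ means $A'\ge0$. Hence $R'=1+hA'\ge1$, and $R''=h'A'+hA''\le0$ forces $A''\le0$. The shape function of $h^\theta$ is $R+\theta^{-1}(1-\theta)h_0A$, which is again concave with slope at least $1$. The head $h^\theta$ and the function $(1-\theta)P/\kappa^0+\theta\Psi$ also satisfy TUR. It therefore suffices to treat $\theta=1$.

\emph{Coordinates.} At each plant put $E_j=\int_{V^-}^{V_j}h(V)\,dV$. We use the chart $(P,E)$, restricted by the additional equalities. The bounds on $P$ and $V$ define a box in these coordinates. Let dots denote derivatives along a segment in the box, and put $w_j=\dot V_j/R(V_j)$, so that $w_0=0$. We omit the index $j$ where possible. Since $h\dot V$ is constant,
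\begin{equation}\label{eq:dots}
\dot V=Rw,\qquad\ddot V=-Rw^2,\qquad\dot h=hw,\qquad\ddot h=-R'hw^2.
\end{equation}

\emph{Convexity of the problem.} By (\ref{eq:dots}), both $V$ and $h$ are concave. So is $h^2$, whose second derivative is $2(1-R')h^2w^2$. By TUR, $hQ=\Psi(P,h^2)$ is then convex, that is,
\begin{equation}\label{eq:Q}
\ddot Q+2w\dot Q-R'Qw^2\ge0.
\end{equation}
Next, (\ref{eq:dots}) and (\ref{eq:identity}) with $a=R$ give
\begin{align*}
\frac{(h_jn_j)^{\cdot\cdot}}{h_j}
&=-R_j'n_jw_j^2+2w_j(R_{j-1}w_{j-1}-R_jw_j)+R_jw_j^2-R_{j-1}w_{j-1}^2\\
&=-q_j,
\end{align*}
which is nonpositive by Lemma~\ref{lem:shape}. Thus $hS=hn-hQ$ and $h(Q^+-Q)$ are concave. By SPL and the concavity of $V$, the additional $s_i$ are concave and $f$ is convex. After multiplication by positive factors, all inequalities are therefore given by concave functions. With REG, it follows that the strictly feasible set is convex and that its closure is the feasible set.

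\emph{Convexity of the barrier.} Concavity of $hS$ means $\ddot S+2w\dot S-R'Sw^2\le0$. Hence
\[
(-\ln S)^{\cdot\cdot}\ge(\dot S/S)^2+2w\dot S/S-R'w^2\ge-(1+R')w^2.
\]
With $b=Q^+-Q$, inequality (\ref{eq:Q}) and $Q\ge0$ give
\[
(-\ln b)^{\cdot\cdot}=(\dot Q/b)^2+\ddot Q/b\ge(\dot Q/b)^2-2w\dot Q/b\ge-w^2.
\]
Put $\xi=R/(V-V^-)$ and $\zeta=R/(V^+-V)$. The two volume bounds contribute
\[
(\xi^2+\xi+\zeta^2-\zeta)w^2\ge(\xi^2+\xi-\tfrac14)w^2.
\]
Concavity of $h$ gives $h'(V)(V-V^-)\le h(V)-h(V^-)$. By TUR,
\[
\xi\ge\frac{h(V)}{h(V)-h(V^-)}\ge\frac32.
\]
These four barrier terms thus contribute at least $(\xi-R')w^2$. Concavity of $R$ gives $\xi-R'\ge R(V^-)/(V-V^-)>0$. The remaining barrier terms are convex and include $-\ln P$. Altogether,
\[
\ddot B\ge\sum_{r,j}\left[\frac{R_r(V_r^-)}{V_{r,j}-V_r^-}\,w_{r,j}^2+\frac{\dot P_{r,j}^2}{P_{r,j}^2}\right],
\]
which is positive in every nonzero direction.
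\end{proof}

\begin{proposition}\label{prop:necessary}
Let a plant with constant efficiency satisfy TUR, and suppose that $R$ is not concave. Then there are a horizon, an initial volume, inflows and positive prices for which a problem with objective $-\sum_jp_jP_j$ satisfies SPL and REG and is not path stable. Its only additional constraint is a lower bound on $V_T$.
\end{proposition}

\begin{proof}
Scale $\kappa^0$ to $1$, so that $P_j=Q_jh^\theta(V_j)$. Apply Lemma~\ref{lem:shape} with $a=R$ and
\[
\delta=\min\{Q^+,\ P^+/h(V^+),\ \tfrac12\min R\}.
\]
Call the resulting trajectory $V^*$ and its inflows $I^*$. Let $Q_j^*$ be its net outflows, and keep $w$ and $q_j$ from the lemma. Define $\omega_{T+1}=1$ and $\omega_j=\omega_{j+1}/(1-Q_j^*/R_j)$. Since $\sum_jQ_j^*/R_j\le\frac12$, all $\omega_j$ lie in $[1,2]$.

Impose $V_T\ge V_T^*-\varepsilon$, and take $\mu=1$. In the chart $(V,Q)$,
\[
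G=-\sum_jp_jQ_jh^\theta(V_j)-\sum_j\ln S_j-\ln(V_T-V_T^*+\varepsilon)+B_0(V,Q,\theta),
\]
where $B_0$ collects the bounds on $V$, $Q$ and $P$. It does not depend on the prices, the inflows or $\varepsilon$.

For each $\theta$, we choose prices and inflows that make $(V^*,Q^*)$ stationary. Write $I_j=I_j^*+1/\sigma_j$, so that $S_j=1/\sigma_j$ at this point. With $\sigma_{T+1}=1/\varepsilon$, stationarity means
\[
p_jh^\theta(V_j^*)=\sigma_j+\partial_{Q_j}B_0,\qquad
\sigma_j-\sigma_{j+1}=p_jQ_j^*(h^\theta)'(V_j^*)-\partial_{V_j}B_0.
\]
Eliminating $p_j$ gives a backward recursion
\[
\sigma_j\left(1-Q_j^*\,\frac{(h^\theta)'(V_j^*)}{h^\theta(V_j^*)}\right)=\sigma_{j+1}+\beta_j(\theta),
\]
where $\beta_j$ is continuous and independent of $\varepsilon$. The bracket lies in $[\frac12,1]$, because $0\le(h^\theta)'/h^\theta\le1/R$. For small $\varepsilon$, the solutions $\sigma_j(\theta)$ and $p_j(\theta)$ are therefore positive and continuous on $[0,1]$. Each of these data sets satisfies REG, since $(V^*,Q^*)$ is strictly feasible at every value of the deformation parameter.

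Let $M(\theta)$ be the Hessian of $G$ at $(V^*,Q^*)$ for the parameter $\theta$ and the data chosen for it. It is continuous in $\theta$. The matrix $M(0)$ is positive definite, since the objective and all constraints are then affine.

At $\theta=1$ we have $p_jh(V_j^*)=\omega_j/\varepsilon+O(1)$ as $\varepsilon\to0$. Take the direction $\dot V_j=R_jw_j$, $\dot Q_j=\dot V_{j-1}-\dot V_j$, which keeps $V_T$ and all spills fixed. By $h''R^2=(1-R')h$ and (\ref{eq:identity}), the value of the form $M(1)$ in this direction is
\[
\frac1\varepsilon\sum_j\omega_j\big[q_j+(R_j-Q_j^*)w_j^2-R_{j-1}w_{j-1}^2\big]+O(1)
=\frac1\varepsilon\sum_j\omega_jq_j+O(1).
\]
The sum telescopes because $\omega_j(R_j-Q_j^*)=\omega_{j+1}R_j$ and $w_0=w_T=0$. The value is negative for small $\varepsilon$. Hence $M(\theta^*)$ is singular for some $\theta^*\in(0,1)$. By Lemma~\ref{lem:chart}, the problem with the data chosen for $\theta^*$ has a critical point.
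\end{proof}

\begin{theorem}\label{thm:spill}
Assume TUR. If area times head is concave in volume at every plant, then every problem satisfying SPL and REG is globally path stable, for all horizons, initial volumes and nonnegative inflows. For a plant with constant efficiency, this concavity is necessary even for path stability of all such problems.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:sufficient} and~\ref{prop:necessary}.
\end{proof}

\begin{remark}
Both shape conditions hold for power laws $\Gamma(V)=H_b+CV^\gamma$ with $C>0$ and $0<\gamma\le1$, provided that $V^->0$ and, for Theorem~\ref{thm:spill}, $H^t\le H_b$. Indeed, $A=V^{1-\gamma}/(C\gamma)$ and $R=(H_b-H^t)A+V/\gamma$.
\end{remark}

\begin{remark}
The conditions on $\Psi$ allow common loss models. If $P=\chi(Q)h$ with $\chi$ concave, $\chi'>0$ and $\chi(0)=0$, then $\Psi=h\chi^{-1}(P/h)$. This is convex in $(P,h)$ and nonincreasing in $h$, hence convex in $(P,h^2)$. If $P=\kappa Q(h-c_1Q-c_2Q^2)$ with $c_1,c_2\ge0$, then in terms of $W=Qh$ and $z=h^2$,
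\[
P/\kappa=W-c_1W^2/z-c_2(W^2/z)^{3/2}.
\]
This is concave in $(W,z)$ and nondecreasing in $z$. Its inverse on the branch $\partial P/\partial W>0$ is therefore convex and nonincreasing in $z$. In both cases the inverse must exist on the rectangle in TUR.
\end{remark}

\begin{remark}
The restriction $h(V^+)\le3h(V^-)$ can be dropped if the lower volume bound is counted twice in the barrier. The coefficient of $w^2$ in the proof of Proposition~\ref{prop:sufficient} is then at least $2\xi^2+2\xi-\frac94-R'$, which is positive since $\xi>R'\ge1$.
\end{remark}

\section{Solution algorithm}

For a globally path stable problem, the method of \cite{BRP} takes the following form.
\begin{enumerate}
\item Fix $\mu>0$, and solve the convex barrier problem at $\theta=0$.
\item Raise $\theta$ to $1$ in equal steps. After each step, apply Newton's method to $F_\mu=0$, starting from the previous solution.
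\item At $\theta=1$, follow the solution as $\mu$ decreases to zero.
\end{enumerate}
In the second stage the path is compact and the Jacobian is nonsingular along it. Newton's method thus has a uniform radius of convergence, so any sufficiently small step works. The third stage approaches the set of global minimizers. Since the stationary point at $\theta=1$ is unique, the outcome does not depend on the nominal heads or efficiencies.

\section{Example}

The example of \cite{BRP} maximizes the energy generated over $T=48$ steps by two prismatic reservoirs in series. They have equal areas and efficiencies $\eta_u=\eta_d=0.85$. The heads lie between $70$ and $130$\,m and the flows are at most $100$\,m$^3$/s. Each plant thus generates less than $109$\,MW, and the limits of $1$\,GW are redundant. Releasing $99$\,m$^3$/s at both plants is strictly feasible. Barriers on levels and on volumes differ by a constant, so the barrier problem of \cite{BRP} is covered by Proposition~\ref{prop:criterion}. Since $\angle K=0$, Theorem~\ref{thm:cascade} shows that its solution path is unique and leads to a globally optimal schedule.

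The theorem also measures the margin. For general areas and efficiencies,
\[
K=g\rho\begin{pmatrix}\eta_u/A_u&0\\(\eta_d-\eta_u)/A_d&\eta_d/A_d\end{pmatrix}.
\]
A diagonal congruence, which preserves the angle, brings $K$ to the form $\left(\begin{smallmatrix}1&0\\c&1\end{smallmatrix}\right)$. The numerical range of this matrix is the disc of radius $|c|/2$ about $1$. For a constant price, (\ref{eq:angle}) becomes
\[
\frac{|\eta_d-\eta_u|}{\sqrt{\eta_u\eta_d}}\sqrt{\frac{A_u}{A_d}}\le2\sin\frac{\pi}{T+1}.
\]
With equal areas and $\eta_u=0.85$, this allows approximately $0.748\le\eta_d\le0.966$ for $T=48$, and $0.819\le\eta_d\le0.882$ for $T=168$.

Finally, keep the efficiencies equal, and let the price rise from $p$ to $p'$ after step $24$. Then, with $v_0=0$,
\[
2v^TDv=\sum_jp_j(v_j-v_{j-1})^2+(p-p')v_{24}^2+p'v_{48}^2.
\]
The minimum subject to $v_{24}=1$ is $p/24+p'/25+p-p'$. Hence all admissible problems are path stable exactly when $p'/p\le(25/24)^2$, a rise of about $8.5\%$. By contrast, a single such reservoir with a spillway and a fixed tailwater falls under Theorem~\ref{thm:spill}, whatever the prices.

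\section{Conclusions}

Path stability of hydropower scheduling does not follow from the structural assumptions of \cite{BRP}. It depends on prices, efficiencies and reservoir shapes, and we have determined this dependence exactly in three settings. Whenever our conditions hold, continuation reaches a global optimum, even with active bounds. The necessity statements concern whole classes of problems, so an individual problem may be path stable when they fail. Cascades that also have spillways or binding generation limits are not covered.

\begin{thebibliography}{99}
\bibitem{BM} J.H. Baayen, J. Marecek: Mixed-integer path-stable optimisation, with applications in model-predictive control of water systems. arXiv:2001.08121.
\bibitem{BPV} J.H. Baayen, T. Piovesan, J. VanderWees: Continuation method for PDE-constrained global optimization: analysis and application to the shallow water equations. arXiv:1801.06507.
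\bibitem{BP} J.H. Baayen, K. Postek: Global optimality in model predictive control via hidden invariant convexity. arXiv:2007.07062.
\bibitem{BRP} J.H. Baayen, J. Rauw, T. Piovesan: A continuation approach to the optimization of hydropower operations. arXiv:1805.01292.
\bibitem{FL} S. Feltenmark, P.O. Lindberg: Network methods for head-dependent hydro power scheduling. In: Network Optimization, Springer (1997).
\bibitem{KTK} M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan: Polynomial solvability of convex quadratic programming. Soviet Math. Dokl. 20 (1979).
\bibitem{MJS} N. Murgovski, L. Johannesson, J. Sj\"oberg: Convex modeling of energy buffers in power control applications. IFAC Proceedings Volumes 45 (2012).
\bibitem{PM} M. Paredes, L.S.A. Martins: Inexactness of the hydro-thermal coordination semidefinite relaxation. arXiv:1711.03823.
\bibitem{Sahni} S. Sahni: Computationally related problems. SIAM J. Comput. 3 (1974).
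\bibitem{WCKQ} D. Wang, W. Chen, S.Z. Khong, L. Qiu: On the phases of a complex matrix. arXiv:1904.07211.
\bibitem{ZZY} T. Zhao, J. Zhao, D. Yang: Improved dynamic programming for hydropower reservoir operation. J. Water Resour. Plann. Manage. 140(3) (2014).
\end{thebibliography}

\end{document}
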